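# Monotone Price Experimentation Against an Adversary: Tight Regret Under Arbitrary Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When prices may move in only one direction, price is confounded with time: a change in revenue that follows a price change may have been caused by the market instead. Existing guarantees for monotone pricing avoid this difficulty by assuming a fixed revenue curve and independent noise. Salem, Gupta and Kamble obtained $\tilde O(\sqrt T)$ regret in that model for smooth, strongly concave revenue, and asked what happens when the curves are adversarial or drift over time.

We give upper and lower bounds for both settings that match up to constant factors. If an oblivious adversary chooses a new curve in every round and only the optimal price stays fixed, the minimax regret is $\Theta(T/\log^{3/2}T)$. More generally, we determine the minimax regret over all adversarial sequences as a function of the dispersion of their optimal prices. If the optimal price moves in the permitted direction, the minimax regret against a clairvoyant seller is $\Theta(T/\log T)$, with no limit on the total variation of the curves. Finally, a drift of total size one in the revenue level already raises the regret from $\tilde O(\sqrt T)$ to $\Theta(T^{2/3})$. The main tool is a test that changes the price once in $n$ rounds and detects an effect of order $\log^{-3/2}n$ under arbitrary bounded shocks.

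## 1 Introduction

A seller who promises that prices will only rise, or only fall, removes one source of perceived unfairness from price experimentation [3]. Salem, Gupta and Kamble [1] showed that this promise can be nearly free. For a fixed smooth and strongly concave revenue curve observed with independent noise, their lagged gradient method is monotone and has regret $\tilde O(\sqrt T)$. They left open the effect of monotonicity in adversarial online convex optimization, and in markets where the revenue curve drifts.

Both questions raise a new obstacle. An unconstrained seller handles seasons and trends by alternating at random between nearby prices. A monotone seller collects every observation at one price before any observation at the next. If revenue improves, she cannot return to the old price to find out why. It is therefore unclear whether anything can be learned under arbitrary shocks, even when those shocks never move the optimal price.

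We show that learning is possible and determine its rate. The resource left to the seller is the *timing* of her price changes. A bounded shock sequence cannot oscillate strongly at every time scale around a typical round, whereas a price change is visible at all scales. Our test compares exponentially weighted sums of revenue at logarithmically many scales around a random change time. It detects effects of order $\epsilon=\log^{-3/2}T$, even if the effect varies from round to round.

This resolution explains our two main rates. A step of length $\delta$ at distance $\delta$ from the optimum changes revenue by about $\delta^2$, so a fixed optimum can be approached until the loss per round is $\epsilon$. A moving optimum must be checked repeatedly, and each check uses up price range permanently. Making $M$ checks costs about $T/M$ in delay and $T(M\epsilon)^2$ in overshoot, which balances at $T\epsilon^{2/3}=T/\log T$. Table 1 summarizes the results.

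Section 2 reviews related work and Section 3 sets up the model. Section 4 analyzes a single price change. Sections 5 and 6 treat the adversarial and non-stationary cases, and Section 7 lists open questions.

| Environment | Unconstrained prices | Monotone prices |
|---|---|---|
| Fixed curve, independent noise | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ [1] |
| Adversarial curves, fixed optimum | $\tilde O(\sqrt T)$ | $\Theta(T/\log^{3/2}T)$ (Theorem 1) |
| Adversarial curves, dispersion $C$ | $\tilde O(\sqrt T)$ | $\Theta\big(C\log\frac{eT}{C}+\frac{T}{\sqrt{q_*}\log T}\big)$ (Theorem 1) |
| Adversarial curves, rising optimum | $\tilde O(T^{2/3})$ | $\Theta(T/\log T)$ (Theorem 2) |
| Noise and total drift $V\ge1$, fixed optimum | $\tilde O(\sqrt T)$ | $\Theta(\min\{V^{1/3}T^{2/3},T/\log^{3/2}T\})$ (Theorem 3) |

Table 1: Regret for smooth, strongly convex costs, where $q_*=\log\big(e+\frac{T}{(C+1)\log T}\big)$. The middle column follows from [8], restarted every $T^{2/3}$ rounds when the optimum rises.

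## 2 Related Work

**Monotone bandits.** The closest work is [1], which builds on the notion of fairness in hindsight [3]. We borrow its principle of jumping forward only when a secant certifies that the optimum is far away. Its later version [2] treats several groups with separable costs. Chen [4] and Jia, Li and Ravi [5] obtain $\tilde\Theta(T^{3/4})$ regret for Lipschitz unimodal revenue, and [6] studies parametric demand. All these papers assume a fixed curve and stochastic noise. We know of no earlier sublinear guarantee for monotone prices under adversarial shocks.

**Adversarial and non-stationary optimization.** Random perturbations give gradient estimates that withstand an adversary [7], and yield $\tilde O(\sqrt T)$ regret for smooth, strongly convex costs [8]. The variation budget in Section 6.2 is that of Besbes, Gur and Zeevi [9]. Switching and movement costs [10, 11] discourage price changes but allow a return to earlier prices. Our lower bounds use the multi-scale random walk of Dekel, Ding, Koren and Peres [10]. We modify it with bounded increments, level-dependent amplitudes, and a smooth clipping that preserves strong convexity.

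**Selective prediction and private counting.** Drucker [12] and Qiao and Valiant [13] showed that arbitrary bounded sequences are predictable at a random time and scale. The exponent $3/2$ also appears in private continual counting, where Bairaktari, Dahl and Larsen [16] proved that the binary tree mechanism [14, 15] is optimal. Their proof accumulates differences of subtree extrema along a random path and compares grandchildren of a node. As reported in [16], Harrison and Leeman use an exponential score and a telescoping potential on a four-ary tree for related lower bounds. Our Lemma 3 belongs to this circle of ideas. It gives an explicit test that is valid for every fixed sequence, for time-varying effects, and under mean-square violations of the hypotheses.

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** As in [1], we minimize cost, the negative of revenue, and require prices to be non-decreasing. Markdowns follow by reflection.

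Fix $0<\alpha<\beta$. Let $\mathcal F$ consist of the $\alpha$-strongly convex, $\beta$-smooth functions $f$ on $[0,1]$ that have a point $x^*$ with $f'(x^*)=0$ and $|f(x^*)|\le1$. For such $f$ and every $x$,

$$f'(x)=\lambda(x-x^*)\ \text{ for some }\lambda\in[\alpha,\beta],\qquad \tfrac\alpha2(x-x^*)^2\le f(x)-f(x^*)\le\tfrac\beta2(x-x^*)^2. \tag{1}$$

All costs lie in an interval of length $H=2+\beta/2$. We write $\kappa=\beta/\alpha$, $\mu=(\alpha+\beta)/2$ and $\Lambda=\lceil200\kappa\rceil+1$.

Before play, an adversary fixes $f_1,\dots,f_T\in\mathcal F$, with minimizers $x_t^*$. A randomized algorithm chooses $x_1\le\dots\le x_T$ in $[0,1]$ and observes only $f_t(x_t)$ in round $t$. Its *static regret* is $\mathbb E\sum_tf_t(x_t)-\min_z\sum_tf_t(z)$. Its *dynamic regret*, which is at least as large, is $\mathbb E\sum_t[f_t(x_t)-f_t(x_t^*)]$.

**Definition 1** (dispersion). The dispersion of the sequence is $\min_z\sum_t(x_t^*-z)^2$.

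Every sequence has dispersion at most $T$. By (1), the dispersion is within constant factors of the dynamic regret of the best fixed price. Additive shocks and changes in market size, $f_t=a_tf+c_t$, have dispersion zero.

Algorithms know $T,\alpha,\beta$ and the class of sequences that they face. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants depending only on $\alpha,\beta$. We assume throughout that $T$ is sufficiently large in terms of $\alpha,\beta$.

Randomization is necessary. Suppose that a deterministic algorithm plays $(x_t)$ against the constant cost $\frac\mu2(x-\frac12)^2$. For a small constant $\omega>0$, the costs $\frac\mu2(x-\frac12)^2-\mu\omega(x-x_t)$ produce the same feedback and have the common minimizer $\frac12+\omega$. The regret is linear on one of these two sequences.

**Preliminaries.** Our lower bounds use two lemmas, proved in Appendix A. Let $\zeta_0,\zeta_1,\dots$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$.

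**Lemma 1.** Under hypothesis $\nu\in\{0,1\}$, suppose that an observer sees $Y_i=\sigma_i\zeta_i-\nu s_i$ in order. Here $\sigma_i>0$ is fixed, and $s_i$ is a function of the earlier observations and an independent random seed. Call $\sum_i(s_i/\sigma_i)^2$ the *leakage*. If the leakage is always at most $1/200$, then the two laws of the seed and observations are within $1/8$ in total variation.

Let $\ell=\lceil\log_2T\rceil$. For $i\ge1$, let $2^{b(i)}$ be the largest power of two dividing $i$, and call $b(i)$ the *level* of $i$. The *multi-scale walk* with amplitudes $\sigma_0,\dots,\sigma_{\ell-1}$ is

$$G_0=\zeta_0/8,\qquad G_i=G_{i-2^{b(i)}}+\sigma_{b(i)}\zeta_i\qquad(1\le i<N\le T).$$

Each $G_i-G_0$ contains at most one increment from each level. In particular, $|G_i|\le1/4$ if all amplitudes are at most $1/(8\ell)$.

**Lemma 2.** Suppose that an observer sees $G_i-\nu g_i$, where $g_i$ is determined by its past. Suppose also that, always,

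$$|g_0|\le\tfrac1{200},\qquad g_0\le g_1\le\dots\le g_{N-1}\le g_0+\theta,\qquad \theta^2\sum_b\sigma_b^{-2}\le\tfrac1{500}.$$

Then these observations are equivalent to observations of the form in Lemma 1, with leakage at most $1/250$.

## 4 A Single Price Change

Consider $n$ rounds in which the reward would be $u_t$ at the old price and $v_t$ at the new one. Algorithm 1 changes the price at a random time $\tau$ and examines the nested four-adic intervals containing $\tau$.

Within each interval it compares the first and third quarters. If $\tau$ falls in the second quarter, these two quarters have different prices. If $\tau$ falls in the fourth, they have the same price. Each scale thus supplies a randomized controlled comparison.

> **Algorithm 1: Tree Probe**
>
> **Input:** an integer $m$ and a number $q$ with $1\le q\le m/10^4$. Set $n=4^m$ and $\theta=2000/(m\sqrt q)$.
>
> 1. Draw $\tau$ uniformly from $I_0=\{1,\dots,n\}$. Observe $y_t=u_t$ for $t<\tau$ and $y_t=v_t$ for $t\ge\tau$.
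> 2. For $j=1,\dots,m$, split $I_{j-1}$ into consecutive quarters $Q_{j,1},\dots,Q_{j,4}$. Let $I_j=Q_{j,D_j}$ be the quarter containing $\tau$.
> 3. Let $s_j=\mathbf 1\{D_j=2\}-\mathbf 1\{D_j=4\}$ and $W(Q)=\sum_{t\in Q}e^{qy_t}$. Compute
> $$S=\sum_{j=1}^ms_j\,\frac{W(Q_{j,3})-W(Q_{j,1})}{W(Q_{j,3})+W(Q_{j,1})}.$$
> 4. Return GO if $S\ge mq\theta/50$, and STOP otherwise.

**Lemma 3.** Let $u,v$ be fixed sequences with values in an interval of length one. Let $\xi_t\ge0$, and put

$$p=\frac18+\frac{40000\,e^q}{\theta^2}\cdot\frac1n\sum_t\xi_t^2 .$$

1. If $v_t-u_t\ge\theta-\xi_t$ for all $t$, then $\mathbb P(\mathrm{STOP})\le p$.
2. If $v_t-u_t\le\theta/100+\xi_t$ for all $t$, then $\mathbb P(\mathrm{GO})\le p$.

Increasing $q$ improves the resolution from order $1/\log n$ to order $1/\log^{3/2}n$, at the cost of greater sensitivity to the violations $\xi_t$.

**Proof of Lemma 3.** The digits $D_j$ are independent and uniform. Put $U(Q)=\sum_{t\in Q}e^{qu_t}$ and $V(Q)=\sum_{t\in Q}e^{qv_t}$, and define

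$$a_j=\tfrac12\log\frac{U(Q_{j,3})}{U(Q_{j,1})},\qquad b_j=\tfrac12\log\frac{V(Q_{j,3})}{U(Q_{j,3})},\qquad r_j=\tanh a_j.$$

These quantities depend only on $D_1,\dots,D_{j-1}$. We have

$$S=N+\sum_{j:D_j=2}\big[\tanh(a_j+b_j)-\tanh a_j\big],\qquad N=\sum_js_jr_j. \tag{2}$$

*The shocks.* Fix $j$ and let $\pi_k=U(Q_{j,k})/U(I_{j-1})$. Since $\pi_1\pi_3=(1-r_j^2)\big(\frac{\pi_1+\pi_3}2\big)^2$, the AM–GM inequality gives $\prod_{k=1}^4(4\pi_k)\le1-r_j^2$. Hence

$$\mathbb E\Big[\log\frac{4U(I_j)}{U(I_{j-1})}\,\Big|\,D_1,\dots,D_{j-1}\Big]\le-\frac{r_j^2}4 .$$

The logarithms sum to $\log(ne^{qu_\tau}/U(I_0))\ge-q$. Also, $N$ is a sum of martingale differences. With $A=\sum_jr_j^2$, we conclude that

$$\mathbb EA\le4q,\qquad \mathbb EN^2=\tfrac12\mathbb EA\le2q. \tag{3}$$

*The violations.* Let $w_j$ be the weighted average of $\xi_t$ over $Q_{j,3}$, with weights proportional to $e^{qu_t}$ in case 1 and to $e^{qv_t}$ in case 2. Jensen's inequality gives

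$$b_j\ge\tfrac q2(\theta-w_j)\ \text{ in case 1},\qquad b_j\le\tfrac q2(\theta/100+w_j)\ \text{ in case 2}.$$

Each normalized weight is at most $4e^q/|I_{j-1}|$. So $w_j^2$ is at most $4e^q$ times the mean of $\xi_t^2$ over $I_{j-1}$, and $\mathbb Ew_j^2\le4e^qn^{-1}\sum_t\xi_t^2$. Thus $Z=\frac q2\sum_jw_j$ satisfies

$$\mathbb EZ^2\le m^2q^2e^q\,n^{-1}\textstyle\sum_t\xi_t^2. \tag{4}$$

*The decision.* Let $L=mq\theta=2000\sqrt q$ and $J=\#\{j:D_j=2\}$. Consider the four events

$$|N|<L/200,\qquad A\le m/100,\qquad J\ge m/5,\qquad Z<L/200 .$$

By (3), (4) and the Markov and Chebyshev inequalities, they fail with probabilities at most $0.02$, $400q/m$, $75/m$ and $p-\frac18$, respectively. These sum to at most $p$. Assume that all four events hold.

Recall that $\tanh$ is increasing and 1-Lipschitz. In case 2, (2) gives $S\le N+Z+L/200<L/50$.

For case 1, note that when $b\ge0$,

$$\tanh(a_j+b)-\tanh a_j=\frac{(1-r_j^2)\tanh b}{1+r_j\tanh b}\ge(1-|r_j|)\tanh b .$$

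Take $b=q\theta/2\le1$, so that $\tanh b\ge3b/4$. Then

$$S\ge N-Z+(J-\sqrt{mA})\tanh b\ge-\frac L{100}+\frac{3L}{80}>\frac L{50}.\qquad\square$$

We now apply the test to prices. A *probe at scale $d$* from the price $x$ runs Algorithm 1 with $u_t=-f_t(x)/H$ and $v_t=-f_t(x+\eta)/H$, where

$$\eta=\eta(d,q)=\frac{H\theta}{200\beta d}=\frac{10H}{\beta\,d\,m\sqrt q}. \tag{5}$$

Any probe with $x+\eta>1$ instead moves to $1$ and returns STOP. All other moves are also truncated at $1$.

**Lemma 4.** With averages taken over the rounds of the probe,

$$\mathbb P(\mathrm{GO})\le\tfrac18+\tfrac{e^q}{d^2}\operatorname{avg}_t(x_t^*-x-2d)_+^2,\qquad \mathbb P(\mathrm{STOP})\le\tfrac18+\tfrac{e^q}{d^2}\operatorname{avg}_t(x+\eta+200\kappa d-x_t^*)_+^2 .$$

**Proof of Lemma 4.** Both bounds are trivial if $x+\eta>1$. Otherwise, (1) gives, for $y\in[x,x+\eta]$,

$$200\beta d-\beta(x+\eta+200\kappa d-x_t^*)_+\ \le\ -f_t'(y)\ \le\ 2\beta d+\beta(x_t^*-x-2d)_+ .$$

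Integrate over $y$ and divide by $H$. Then apply Lemma 3, with $\xi_t$ equal to $\theta/(200d)$ times the relevant positive part. $\square$

From now on, $m=\lfloor\frac12\log_4T\rfloor$, so a tree probe lasts $n\le\sqrt T$ rounds.

## 5 The Adversarial Case

**Theorem 1.** Let $0\le C\le T$ and $q_*=\log\big(e+\frac{T}{(C+1)\log T}\big)$. Over sequences in $\mathcal F$ with dispersion at most $C$, the minimax static regret and the minimax dynamic regret of monotone algorithms are both

$$\Theta\Big(C\log\frac{eT}C+\frac T{\sqrt{q_*}\,\log T}\Big),$$

where the first term is zero for $C=0$. In particular, the rate is $\Theta(T/\log^{3/2}T)$ when the costs share a minimizer, and it is sublinear if and only if $C=o(T)$.

We prove the upper bound for dynamic regret and the lower bound for static regret.

### 5.1 Certified Jumps

Algorithm 2 uses very short probes to decide whether a long jump is safe. Since a wrong jump is permanent, longer jumps require more confirmation. For $\delta\in(0,1]$, let $\mathcal D(\delta)=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$.

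> **Algorithm 2: Certified Jumps**
>
> **Input:** accuracy $\delta$ and, for each $d\in\mathcal D(\delta)$, a probe of fixed duration with step $\eta_d$.
>
> Start at price $0$. For each $d\in\mathcal D(\delta)$ in decreasing order (*phase $d$*), repeat the following *test* $\Lambda$ times:
>
> 1. Run $k_d=\lceil24\log(2d/\delta)\rceil$ successive probes.
> 2. If more than half return GO, raise the price by $d$.
>
> Hold the price after the last phase. Stop whenever the horizon ends.

Fix a target $z\in[0,1]$ and consider a test that starts at price $x$. We call GO *wrong* if $z-x\le2d$, and STOP *wrong* if $z-x\ge\Lambda d$. The same terms apply to the test's decision to jump or not.

**Lemma 5.** Suppose that

1. $k_d\eta_d\le\delta(\delta/d)^{1/12}$ for every $d$; and
2. given the history before any test, its probes are independent and their average probability of being wrong is at most $1/4$.

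Then $\mathbb E(x_t-z)^2\lesssim d^2$ during phase $d$, and $\mathbb E(x_t-z)^2\lesssim\delta^2$ after the last phase.

**Proof of Lemma 5.** By Hoeffding's inequality, a test in phase $d$ is wrong with probability at most $e^{-k_d/8}\le(\delta/d)^3$. By condition 1, the probes of one test move the price by at most $d$, and all probes together move it by $O(\delta)$.

Suppose that no test before phase $d$ is wrong. Then every earlier jump landed below $z$, so phase $d$ starts with $x-z\le O(\delta)$. It also starts with $z-x\le2\Lambda d$. Indeed, this holds for $d=1$, and $\Lambda$ correct tests at scale $d$ reduce a gap of at most $2\Lambda d$ to at most $\Lambda d$. All subsequent movement totals at most $4\Lambda d$. Hence $|x_t-z|\lesssim d$ from then on, whatever the later tests return.

Splitting according to the first phase that contains a wrong test, we get, from phase $d$ onward,

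$$\mathbb E(x_t-z)^2\lesssim d^2+\sum_{d'>d}(\delta/d')^3\,d'^2\lesssim d^2.$$

The last phase has $d<2\delta$, which gives the second assertion. $\square$

**Proof of Theorem 1, upper bound.** Let $z$ attain the dispersion. For a large constant $K$, set

$$q=\min\{\max(1,q_*/2),\,m/10^4\},\qquad \delta^2=\frac K{m\sqrt q},\qquad q_d=\max\{1,q\delta/d\}.$$

Note that $q\asymp q_*$. Phase $d$ uses tree probes at scale $d$ with parameter $q_d$. By (5), $\eta_d\le\frac{10H}{\beta K}\delta(\delta/d)^{1/2}$, so condition 1 of Lemma 5 holds for large $K$.

Give each probe its own window consisting of

$$w_d=\max\big\{1,\lceil8e^{q_d}C/(k_dnd^2)\rceil\big\}$$

blocks of $n$ rounds. Run the probe in a uniformly random block, and hold the price in the other blocks. Given the start of a test, the starting prices of its probes are deterministic, so their answers are independent.

Whenever an answer counts as wrong, the corresponding positive part in Lemma 4 is at most $|x_t^*-z|$. The average error probability is therefore at most

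$$\frac18+\frac{e^{q_d}C}{k_dw_dnd^2}\le\frac14,$$

which is condition 2.

Phase $d$ lasts $\Lambda k_dw_dn\lesssim k_dn+e^{q_d}C/d^2$ rounds. By (1), the dynamic regret is at most $\beta C+\beta\sum_t\mathbb E(x_t-z)^2$. By Lemma 5, this is at most a constant times

$$C+T\delta^2+\sum_dk_dnd^2+C\sum_de^{q_d},$$

where the sums run over the phases that begin. The first sum is $O(\sqrt T\log\log T)$.

Suppose that $C>0$. A complete phase $d$ lasts at least $C/d^2$ rounds, so only $O(\log(eT/C))$ phases begin. The values $q_d$ that exceed one are at most $q,q/2,q/4,\dots$. Therefore $\sum_de^{q_d}\lesssim\log(eT/C)+e^q$.

Finally, $Ce^{q_*}\le eC+T/\log T$, and so

$$Ce^q\lesssim Ce^{q_*/2}\lesssim C+\frac T{\sqrt{q_*}\log T}.$$

Since $T\delta^2\asymp T/(\sqrt{q_*}\log T)$, the upper bound follows. $\square$

### 5.2 Hiding the Optimum

Let $h$ be the odd function with $h'(s)=\min\{1,(2-|s|)_+\}$. Then $|h|\le3/2$ and $h'$ is 1-Lipschitz. For $\delta\le1/10$, set $\gamma=\min\{(\beta-\alpha)/4,\,1/3\}$ and

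$$g(x)=\gamma\delta^2h\Big(\frac{x-1/2}\delta\Big),\qquad \phi(y)=\frac{h(3y)}3,\qquad F_G^\nu(x)=\frac\mu2\Big(x-\frac12\Big)^2+\phi\big(G-\nu g(x)\big).$$

The function $g$ is non-decreasing, with $|g|\le\delta^2/2$ and $g'\le\gamma\delta$. The function $\phi$ is the identity on $[-\frac13,\frac13]$ and satisfies $|\phi|\le\frac12$.

The derivative of the last term of $F_G^\nu$ is Lipschitz with constant at most $3\gamma^2\delta^2+\gamma\le(\beta-\alpha)/2$. Thus $F_G^\nu$ is $\alpha$-strongly convex and $\beta$-smooth, and its minimum lies in $[-\frac12,\frac12]$.

Put $\Delta=\gamma\delta/\mu\le\delta$ and $z^\nu=\frac12+\nu\Delta$. Evaluating the derivative at $z^0$ and $z^1$ shows that $F_G^\nu$ has a stationary point in $[z^0,z^\nu]$, which equals $z^\nu$ when $|G|\le\frac14$. In particular, $F_G^\nu\in\mathcal F$. Given shocks $(G_t)$, call round $t$ *exceptional* if $|G_t|>\frac14$.

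**Lemma 6.** Let $(G_t)$ be random. Suppose that the laws of an algorithm's prices under $(F^0_{G_t})$ and $(F^1_{G_t})$ are within $1/8$ in total variation. Let $\Omega$ be an event determined by $(G_t)$, with probability at least $7/8$, on which at most $T/(100\kappa)$ rounds are exceptional. Then, for some $\nu$ and some realization in $\Omega$, the static regret is $\gtrsim T\delta^2$.

**Proof of Lemma 6.** Let $E$ be the event that at least half the prices exceed $(z^0+z^1)/2$. Then $\mathbb P_0(E)+\mathbb P_1(E^c)\ge7/8$. So for some $\nu$, with probability at least $\frac7{16}-\frac18>\frac14$, the event $\Omega$ holds and at least half the prices are at distance at least $\Delta/2$ from $z^\nu$.

Relative to $z^\nu$, an ordinary round costs at least $\frac\alpha2(x_t-z^\nu)^2$, and an exceptional round costs at least $-\beta\Delta^2/2$. Conditional on $\Omega$, the expected regret is thus at least

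$$\frac14\cdot0.49\,T\cdot\frac{\alpha\Delta^2}8-\frac T{100\kappa}\cdot\frac{\beta\Delta^2}2\ \ge\ \frac{\alpha T\Delta^2}{100}.\qquad\square$$

**Proof of Theorem 1, lower bound.** We treat the two terms in separate claims.

**Claim 1** (cost of confounding). The minimax static regret is $\gtrsim T/(\sqrt{q_*}\log T)$.

*Proof of Claim 1.* Index a multi-scale walk by the rounds. For a large constant $K$, take

$$\sigma_b^2=\frac1{K\ell q_*}\ \text{ for all }b,\qquad \delta^4=\frac1{500K\ell^2q_*}.$$

The feedback is a known function of $x_t$ and $G_t-\nu g(x_t)$. Because prices are monotone, $g(x_t)$ is non-decreasing and rises by at most $\delta^2$. Lemmas 1 and 2 therefore give the total variation bound required in Lemma 6.

By Hoeffding's inequality, each round is exceptional with probability at most $2e^{-Kq_*/128}$. For large $K$, Markov's inequality gives an event $\Omega$ of probability at least $7/8$ on which at most $Te^{-q_*}/(100\kappa)$ rounds are exceptional. On $\Omega$, the dispersion is at most

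$$\frac{\delta^2Te^{-q_*}}{100}\le\frac{\delta^2(C+1)\log T}{100}\le\frac{C+1}{100}.$$

This is at most $C$ when $C\ge1$. When $C<1$, we have $q_*\ge\ell/2$, so $\sigma_b\le1/(8\ell)$ for $K\ge128$. Then no round is exceptional and the dispersion is zero. In both cases, Lemma 6 proves the claim. $\square$

**Claim 2** (cost of waiting). For $C\ge1$, the minimax static regret is $\gtrsim C\log(eT/C)$.

*Proof of Claim 2.* The minimax regret is non-decreasing in $C$, so we may assume that $C\le T/256$. The base instance has cost $\frac\mu2(x-\frac34)^2$ in every round.

For each integer $s\in[C,\sqrt{CT}]$, let $d_s=\frac12\sqrt{C/s}$. Instance $s$ agrees with the base through round $s$, and has cost $\frac\mu2(x-\frac34+d_s)^2$ afterwards. Its dispersion is at most $sd_s^2\le C$, and $x_s$ has the same law as in the base instance.

Suppose that $\mathbb P(x_s\ge\frac34-d_s/2)\ge\frac12$ for some such $s$. By monotonicity, and since $s\le T/16$, the regret on instance $s$ against the price $\frac34-d_s$ is at least

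$$\frac\mu2d_s^2\Big(\frac{T-s}8-s\Big)\gtrsim\frac{CT}s\ge\sqrt{CT}\gtrsim C\log\frac{eT}C .$$

Otherwise, the regret on the base instance is at least $\sum_s\mu C/(64s)\gtrsim C\log(eT/C)$. $\square$

For $C<1$, the term $C\log(eT/C)$ is dominated by the bound of Claim 1. This completes the proof of Theorem 1. $\square$

## 6 The Non-Stationary Case

### 6.1 A Rising Optimum

A product that gains value over time has a rising optimal price. A clairvoyant seller can follow this price without violating monotonicity, so dynamic regret is the natural measure. The curves may otherwise change arbitrarily.

**Theorem 2.** Over sequences in $\mathcal F$ with $x_1^*\le\dots\le x_T^*$, the minimax dynamic regret of monotone algorithms is $\Theta(T/\log T)$. The lower bound holds for quadratic costs whose minimizer changes at most once.

The algorithm can never stop probing, although every probe may push it further past the optimum. Algorithm 3 handles this by testing each scale less often the longer the price has stayed in one cell at that scale.

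> **Algorithm 3: Aging Probes**
>
> Set $\delta=(\log T)^{-1/2}$, $q=m/10^4$, $M=\lceil\delta^{-4}\rceil$ and $k=\lceil20\log(1/\delta)\rceil$. Divide the horizon into $M$ slots whose lengths differ by at most one. At the beginning of each slot, reserve a separate window of $kn$ rounds for each $d\in\mathcal D(\delta)$.
>
> Start at price $0$, and let $X_s$ be the price on entering slot $s$. In the window for $d$ in slot $s$:
>
> 1. Compute the age $A_{d,s}=\#\{s'\le s:\lfloor X_{s'}/d\rfloor=\lfloor X_s/d\rfloor\}$.
> 2. With probability $p_{d,s}=d^{5/4}/\sqrt{A_{d,s}}$, run a *test*. Perform up to $k$ tree probes at scale $d$, aborting as soon as STOP answers outnumber GO answers.
> 3. If a test was run and was not aborted, raise the price by $d$.
>
> Hold the price at all other times.

**Proof of Theorem 2.** By (5), the probe step satisfies $\eta_d\asymp\delta^3/d$, so $k\eta_d\le d$. The reserved windows contain $\tilde O(\sqrt T)$ rounds in total, and their regret is negligible. We call $\lfloor X_s/d\rfloor$ the *$d$-cell* of slot $s$, and write $X_{M+1}$ for the final price.

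**Claim 3** (overshooting). With probability $1-O(\delta^2)$, we have $x_t-x_t^*\lesssim\delta$ in every unreserved round.

*Proof of Claim 3.* Call a test that starts at price $x$ *idle* if $x_t^*\le x+2d$ throughout its window. By Lemma 4, each of its probes returns GO with probability at most $1/8$. A Chernoff bound shows that the test survives $j$ probes with probability at most $(\sqrt7/4)^j\le(2/3)^j$.

This has two consequences. First, there are $O(\delta^{-5})$ tests and $(2/3)^k\le\delta^8$, so with probability $1-O(\delta^3)$ no idle test jumps. Second, the number $L$ of probes in an idle test satisfies $\mathbb Ee^{L/4}\le10$.

Fix $d$ and a $d$-cell. Let $\Sigma$ count the probes in idle tests at scale $d$ during slots with this cell. Over these slots, we always have

$$\sum_sp_{d,s}\le N_d:=2d^{5/4}\sqrt M .$$

The contribution $L_s$ of one such slot satisfies $\mathbb E[e^{L_s/4}\mid\text{past}]\le1+9p_{d,s}\le e^{9p_{d,s}}$. The resulting exponential supermartingale gives $\mathbb Ee^{\Sigma/4}\le e^{9N_d}$. Therefore

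$$\mathbb P(\Sigma>40N_d)\le e^{-N_d}\le e^{-\delta^{-3/4}}.$$

There are $O(1/\delta)$ pairs of a scale and a cell. So, with probability $1-O(\delta^2)$, no idle test jumps and $\Sigma\le40N_d$ for every pair. Assume this event.

Fix an unreserved round $t$. Let $y$ be the price after the last non-idle test before $t$, or $y=0$ if there is none. A test at scale $d$ moves the price by at most $2d$, and the optimum never falls, so $y\le x_t^*$.

All movement from $y$ to $x_t$ comes from probes of idle tests. The slots involved have at most $(x_t-y)/d+3$ distinct $d$-cells. Since $N_d\eta_d\lesssim\delta d^{1/4}$,

$$x_t-y\lesssim\sum_d\Big(\frac{x_t-y}d+3\Big)\delta d^{1/4}\lesssim\delta^{1/4}(x_t-y)+\delta .$$

For large $T$, this implies $x_t-y\lesssim\delta$. $\square$

**Claim 4** (lagging). $\sum_t\mathbb E(x_t^*-x_t)_+^2\lesssim T\delta^2$.

*Proof of Claim 4.* Let $Z_s$ be the minimizer in the first round of slot $s$, and put $Z_{M+1}=x_T^*$. Let $E_{d,s}$ be the event that $\lfloor X_{s+1}/d\rfloor>\lfloor X_s/d\rfloor$.

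Condition on the history before slot $s$, and suppose that $Z_s-X_s\ge(\Lambda+1)d$. If the price has risen by $d$ before the window for $d$, then $E_{d,s}$ occurs. Otherwise, by Lemma 4, each probe in that window returns STOP with probability at most $1/8$. Then $7^{\#\mathrm{STOP}-\#\mathrm{GO}}$ is a supermartingale, so the test, if run, is aborted with probability at most $1/7$. In either case, $E_{d,s}$ has conditional probability at least $\frac67p_{d,s}$. Hence

$$\sum_s\mathbb P\big(Z_s-X_s\ge(\Lambda+1)d\big)\le\tfrac76d^{-5/4}\,\mathbb E\sum_s\sqrt{A_{d,s}}\,\mathbf 1_{E_{d,s}}\le\tfrac76d^{-7/4}\sqrt M .$$

The last step is the Cauchy–Schwarz inequality: the cell changes at most $1/d$ times, and the ages at these changes sum to at most $M$.

Summing over dyadic scales gives

$$\frac1M\sum_s\mathbb E(Z_s-X_s)_+^2\lesssim\delta^2+M^{-1/2}\sum_dd^{1/4}\lesssim\delta^2 .$$

Within slot $s$, we have $(x_t^*-x_t)_+^2\le2(Z_s-X_s)_+^2+2(Z_{s+1}-Z_s)^2$. Since $\sum_s(Z_{s+1}-Z_s)^2\le1$, the second term contributes $O(T/M)$ over the whole horizon. $\square$

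Claims 3 and 4, together with (1), give regret $O(T\delta^2)=O(T/\log T)$.

**Claim 5** (lower bound). Every monotone algorithm has worst-case dynamic regret $\gtrsim T/\log T$.

*Proof of Claim 5.* Let $\delta=\ell^{-1/2}$, and divide the horizon into $64\ell$ nearly equal slots. In each slot, draw an independent multi-scale walk with all amplitudes equal to $1/(8\ell)$. The base instance is $f_t(x)=\frac\mu2(x-\frac12)^2+G_t$.

Let $\omega=\min\{\frac14,\frac1{200\mu}\}$. Instance $s$ subtracts $\mu\omega(x-\frac12)$ from the base cost from slot $s$ onward, which moves the minimizer to $\frac12+\omega$. All these costs belong to $\mathcal F$.

We may assume that the expected regret on the base instance is below $\mu T\delta^2/80$. If any price in the middle $32\ell$ slots is outside $[\frac12-\delta,\frac12+\delta]$, then by monotonicity at least $T/5$ prices are outside this interval. This event therefore has probability at most $1/8$.

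On the complementary event, the price rises by more than $\delta^3$ within at most $2\delta/\delta^3=2\ell$ of the middle slots. Let $B_s$ be the event that the price rises by at most $\delta^3$ within slot $s$ and stays at most $\frac12+\delta$ there. By averaging, some slot $s$ has $\mathbb P(B_s)\ge\frac78\cdot\frac{15}{16}>\frac34$ in the base instance.

The history before slot $s$ has the same law in the base instance and in instance $s$. Condition on this history. Modify the algorithm to freeze its price when it first attempts a total rise of more than $\delta^3$ within the slot. The modified run determines whether $B_s$ occurs.

Lemma 2 applies to this run with $g_t=\mu\omega(x_t-\frac12)$ and $\theta=\delta^3/200$, because $64\ell^3\theta^2\le1/500$. By Lemma 1, $B_s$ has probability at least $5/8$ in instance $s$. On $B_s$, every round of the slot costs at least $\frac\mu2(\omega-\delta)^2\gtrsim1$. The expected regret is therefore $\gtrsim T/\ell$, and some realization of the walks attains this bound. $\square$

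This completes the proof of Theorem 2. $\square$

### 6.2 A Bounded Amount of Drift

We finally ask how quickly the guarantee of [1] degrades when the market drifts. The feedback is now $f_t(x_t)+\varepsilon_t$. As in [1], the noise terms are independent and centered, with support of diameter at most one.

**Theorem 3.** Let $V\ge1$. Over such noise and over sequences in $\mathcal F$ that have a common minimizer and satisfy $\sum_t\|f_{t+1}-f_t\|_\infty\le V$, the minimax regret of monotone algorithms is

$$\Theta\big(\min\{V^{1/3}T^{2/3},\ T/\log^{3/2}T\}\big).$$

The lower bound holds even when $f_t=f+c_t$ for a fixed function $f$.

**Proof of Theorem 3.** *Upper bound.* Condition on the noise and absorb it into the costs. The upper bound of Theorem 1, with $H+2$ in place of $H$, gives $O(T/\log^{3/2}T)$.

For the other term, assume that $V\le T$. Run Algorithm 2 with $\delta=(V/T)^{1/6}$, steps $\eta_d=\delta(\delta/d)^{1/12}/k_d$, and the following simpler probe. Put

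$$\theta_d=\beta\eta_dd,\qquad n_d=\lceil\theta_d^{-2}\rceil,\qquad w_d=\lceil V/\theta_d\rceil .$$

Choose uniformly one of $w_d$ consecutive blocks of $2n_d$ rounds, and raise the price by $\eta_d$ at its midpoint. Return GO if the mean observed cost in the first half of the block exceeds that in the second half by at least $100\theta_d$.

Take the common minimizer as the target $z$. By (1), the effect $f_t(x)-f_t(x+\eta_d)$ is at most $2\theta_d$ when GO is wrong, and at least $200\theta_d$ when STOP is wrong.

The observed difference is an average of these effects, plus a drift term and a noise term. The drift term is bounded by the variation within the chosen block, which has mean at most $V/w_d\le\theta_d$. The noise term has standard deviation at most $\theta_d$. By Markov's inequality, the probe is wrong with probability at most $2/98$, so Lemma 5 applies.

Since $V\ge1$ and $\theta_d\le\beta$, phase $d$ lasts $O(k_dV/\theta_d^3)$ rounds. The regret is therefore at most a constant times

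$$T\delta^2+\sum_d\frac{k_dVd^2}{\theta_d^3}\lesssim T\delta^2+\frac V{\delta^4}\sum_dk_d^4\Big(\frac\delta d\Big)^{3/4}\lesssim V^{1/3}T^{2/3}.$$

*Lower bound.* For a small constant $c$, let $\delta^2=c\min\{(V/T)^{1/3},\ell^{-3/2}\}$. Split time into blocks of $w=\lfloor\delta^{-4}/4000\rfloor$ rounds. Index a multi-scale walk by the blocks, with amplitudes

$$\sigma_b=\min\{1/(8\ell),\ 100\,\delta^22^{b/2}\}.$$

In block $i$, use the cost $F^\nu_{G_i}$ of Section 5.2. Let the noise terms be independent copies of $\zeta_0/2$. Since $|G_i|\le\frac14$, the function $\phi$ acts as the identity, and the cost is a fixed function plus $G_i$.

An increment of the walk affects one interval of blocks, and there are at most $2^{-b}T/w$ increments at level $b$. The total variation is thus at most

$$2\sum_b2^{-b}\frac Tw\sigma_b\lesssim T\delta^6,$$

which is at most $V$ for small $c$.

Let $t_i$ be the first round of block $i$. Once $x_{t_i}$ has been chosen, reveal $G_i-\nu g(x_{t_i})$ to the observer. For small $c$,

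$$\delta^4\sum_b\sigma_b^{-2}\le64c^2+2\cdot10^{-4}\le\tfrac1{500},$$

so these observations have leakage at most $1/250$ by Lemma 2.

Given them, the feedback in round $t$ of block $i$ is equivalent to $\varepsilon_t-\nu(g(x_t)-g(x_{t_i}))$. By monotonicity, the rises of $g(x_t)$ within the blocks sum to at most $\delta^2$. The additional leakage is therefore at most $4w\delta^4\le1/1000$. The total is at most $1/200$, and Lemmas 1 and 6 give regret $\gtrsim T\delta^2$. $\square$

## 7 Conclusion and Open Questions

Monotone prices are compatible with learning under arbitrary bounded shocks, even when the optimal price rises over time. The cost of monotonicity, however, depends sharply on stationarity. It is at most polylogarithmic for a fixed curve with independent noise, polynomial after a constant amount of drift, and nearly a factor of $\sqrt T$ against an adversary.

Our results concern rates. The constants in the tree probe are very large, and a practical version would need a sharper analysis. We have not determined the rate when a rising optimum is combined with a small variation budget, where a change in observed revenue can itself tell the seller when to probe. It would also be interesting to treat several markets that share their shocks, since a market whose price is held fixed can serve as a control for the others.

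## References

[1] J. Salem, S. Gupta, and V. Kamble, "Taming wild price fluctuations: Monotone stochastic convex optimization with bandit feedback," arXiv:2103.09287, original version, 2021.

[2] J. Salem, S. Gupta, and V. Kamble, "Algorithmic challenges in ensuring fairness at the time of decision," arXiv:2103.09287, revised version.

[3] S. Gupta and V. Kamble, "Individual fairness in hindsight," in *EC*, 2019.

[4] N. Chen, "Multi-armed bandit requiring monotone arm sequences," in *NeurIPS*, 2021.

[5] S. Jia, A. Li, and R. Ravi, "Markdown pricing under unknown demand," working paper, 2021.

[6] S. Jia, A. Li, and R. Ravi, "Dynamic pricing with monotonicity constraint under unknown parametric demand model," in *NeurIPS*, 2022.

[7] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *SODA*, 2005.

[8] E. Hazan and K. Levy, "Bandit convex optimization: Towards tight bounds," in *NIPS*, 2014.

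[9] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, 2015.

[10] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *STOC*, 2014.

[11] T. Koren, R. Livni, and Y. Mansour, "Bandits with movement costs and adaptive pricing," in *COLT*, 2017.

[12] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Transactions on Computation Theory*, 2013.

[13] M. Qiao and G. Valiant, "A theory of selective prediction," in *COLT*, 2019.

[14] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[15] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," in *ICALP*, 2010.

[16] K. Bairaktari, M. E. Dahl, and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

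## A Useful Lemmas

**Proof of Lemma 1.** Condition on the seed. The square root of the density of $\zeta_i$ is $\psi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$. It is absolutely continuous, with $\|\psi'\|_2^2=\pi^2/4$. Hence

$$1-\int\psi(y)\psi(y+s)\,dy=\tfrac12\|\psi-\psi(\cdot+s)\|_2^2\le\frac{\pi^2s^2}8 .$$

Let $p_i^0,p_i^1$ be the conditional densities of $Y_i$ given the earlier observations, and let $\rho_i=\int\sqrt{p_i^0p_i^1}$. The display gives $\rho_i\ge1-\frac{\pi^2}8(s_i/\sigma_i)^2$.

The Hellinger affinity $\rho$ of the two joint laws is the expectation of $\prod_i\rho_i$ under the process with conditional densities $\sqrt{p_i^0p_i^1}/\rho_i$. On every path, this product is at least $1-\pi^2/1600$. The total variation distance is therefore at most $\sqrt{2(1-\rho)}\le\pi/\sqrt{800}<1/8$. $\square$

**Proof of Lemma 2.** For each $i\ge1$, subtract observation $i-2^{b(i)}$ from observation $i$. This transformation is invertible at every stage and does not depend on $\nu$. It produces

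$$\zeta_0/8-\nu g_0\qquad\text{and}\qquad\sigma_{b(i)}\zeta_i-\nu\big(g_i-g_{i-2^{b(i)}}\big).$$

For a fixed level $b$, the intervals $[i-2^b,i]$ with $b(i)=b$ are disjoint. The corresponding increments of $g$ are nonnegative and sum to at most $\theta$, so their squares sum to at most $\theta^2$. On every path, the leakage is at most

$$64g_0^2+\theta^2\sum_b\sigma_b^{-2}\le0.0016+0.002<\tfrac1{250}.\qquad\square$$
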